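# Decision Quality and Search Depth in Nonzero-Sum Incremental Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nau showed that on some game trees a deeper search gives a worse decision. The usual reason given for the rarity of this pathology is that real games are incremental: advantages accumulate move by move, so related positions have similar values.

This paper shows that incremental structure is not enough when the game is not zero-sum. We study two-player games on a $b$-ary tree in which each move pays the players standard normal rewards with correlation $\rho$, discounted by a factor $\gamma\le\gamma_0<1$. A move is correct if backward induction on the whole tree selects it. If $\rho=\pm1$, the probability that a depth $d$ search is correct tends to 1 with $d$. If $|\rho|<1$, no decision rule that stops short of the end of the game is correct with probability above $Cb^{-c\gamma^2(1-\rho^2)}$, however deeply it looks. This holds even if the rule is told the true values at its horizon, up to independent normal errors of variance $\sigma^2>0$. The positive constants $c$ and $C$ depend only on $\gamma_0$ and $\sigma$.

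For fixed $\rho\in(-1,1)$, we also find the limiting probability that the search is correct, at every depth, when $b\to\infty$ with $\gamma\sqrt{(1-\rho^2)\ln b}$ held constant. It tends to 1 with depth exactly when this constant is at most $0.6744\ldots$. It falls with every added level when the constant exceeds $2.36$.

Categories and Subject Descriptors: G.3 [**Probability and Statistics**]; I.2.8 [**Artificial Intelligence**]: Problem Solving, Control Methods, and Search

General Terms: Theory

Additional Key Words and Phrases: Backward induction, log-concavity, lookahead, pathology

## 1. *Introduction*

A player who cannot examine a whole game tree examines its first few levels, estimates the positions found there, and backs the estimates up. Nau [15] and Beal [4] discovered that examining more levels can make the resulting move worse. Much later work asks what protects real games from this.

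Three protections have received particular attention: similarity between the values of nearby positions, finely graded evaluations, and evaluation errors that shrink with depth [14, 16, 18]. The standard model of the first is the incremental game of [15, Sect. 7.4.2], which derives from Newborn [17]. Its arcs carry independent rewards, and the strength of a position is the sum along the path to it. Devroye and Kamoun [8] proved a law of large numbers for the minimax value of such sums. For rewards $\pm1$ and branching factor at least 15, Angel, Ray, and Spinka [2] proved that the value converges almost surely as the depth grows. Martin and Stasiński [12] determined when the top of a Galton–Watson tree with stationary win–loss leaf values decides the outcome.

All of these games are zero-sum. The everyday decisions mentioned in [15] seldom are, although the same search procedure applies to them [11]. Mutchler [13] carried Nau's theorem over to multiplayer search, showing that the pathology of zero-sum games persists there. Arieli and Babichenko [3] studied equilibrium payoffs on nonzero-sum trees with independent leaves. We know of no earlier theorem on the reliability of lookahead in nonzero-sum incremental games.

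The games in this paper have all three protections. They are incremental, their values are real numbers, and discounting makes the evaluation error vanish exponentially with depth. When they are zero-sum, deep search works for every branching factor. Our main result is that, for normal rewards with any fixed correlation in $(-1,1)$ and any fixed discount factor in $(0,1)$, *no depth of search short of the end, and no way of combining what the search sees, finds the correct move with appreciable probability once the branching factor is large.*

Depth can also do active harm. In the limit treated in Section 6, with the parameter $g$ equal to 4, a one-move search is correct more than twice as often as a very deep one.

The reason is that a choice which is close for the mover need not be close for the opponent. A tiny error can reverse such a choice, and the reversal changes the opponent's payoff by an amount that is not tiny. That change can reverse a choice one level higher, and so on up the tree. Discounting shrinks each error, but each reversal creates a new one of full size.

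Section 2 defines the model. Sections 3 and 4 analyze the line of correct play. Section 5 proves the main result, and Section 6 locates the onset of failure. Section 7 discusses the scope of the results, and a glossary follows it.

## 2. *A Mathematical Model*

2.1. GAMES AND GAME TREES. Two players move alternately down a complete $b$-ary tree of height $N$, where $b\ge2$. Fix $0<\gamma<1$ and $-1\le\rho\le1$, and put $s=\sqrt{1-\rho^2}$. The arc into each node $w$ carries standard normal variables $\alpha(w)$ and $\eta(w)$, all independent. Taking this arc pays $\alpha(w)$ to the mover and
$$\beta(w)=\rho\alpha(w)+s\eta(w)$$
to the opponent. Rewards on arcs leaving depth $t$ have weight $\gamma^t$. The game is zero-sum if $\rho=-1$, and the players' interests coincide if $\rho=1$.

The *value* of a node $v$ is a pair $V(v)=(A(v),B(v))$. Its entries are the future payoffs of the player to move and of the opponent, discounted to $v$. Leaves have value $(0,0)$. For each child $w$ of $v$ put
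$$Z(w)=\alpha(w)+\gamma B(w),\qquad W(w)=\beta(w)+\gamma A(w). \tag{2.1}$$
The *correct move* at $v$ is to the child $w$ with the largest $Z(w)$, and $V(v)=(Z(w),W(w))$ for that child. Ties have probability zero, so this is the unique subgame-perfect equilibrium. The *loss* of a move from $v$ to a child $w$ is $A(v)-Z(w)$.

2.2. CHOOSING A MOVE. A *depth $d$ search* applies the same recursion to the first $d$ levels, giving the value $(0,0)$ to nodes at depth $d$. In other words, it evaluates a position by the rewards collected so far. Its evaluation errors, $-\gamma^dV(v)$, are independent and identically distributed.

2.3. EVALUATION FUNCTIONS AND DECISION RULES. We also allow much better evaluations and arbitrary ways of using them. Let $1\le d<N$ and $\sigma>0$. For each node $v$ at depth $d$ let
$$e(v)=V(v)+\sigma\xi(v),$$
where the $\xi(v)=(\xi_A(v),\xi_B(v))$ are further independent standard normal pairs. A *$(d,\sigma)$-rule* is any method, possibly randomized, of choosing a first move from the rewards in the first $d$ levels and the evaluations $e(v)$ at depth $d$. Depth $d$ search is such a rule.

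We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar F=1-F$ for any distribution function $F$. Finally, put
$$\theta=\sqrt{2\ln b},\qquad g=\gamma s\theta. \tag{2.2}$$
The maximum of $b$ independent standard normal variables has mean at most $\theta$, and its difference from $\theta$ tends to 0 in $L^2$.

## 3. *The Principal Variation*

The *principal variation* is the path $u_0,\dots,u_N$ of correct moves from the root. This section finds its distribution.

In Sections 3–5 we assume $\gamma\le\gamma_0<1$ and, except in Theorem 5.1, $|\rho|<1$. Put $\omega=\sqrt{1-\gamma_0^2}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\gamma_0$ and, in Section 5, on $\sigma$. All $o(\cdot)$ terms refer to $b\to\infty$ and are uniform in the remaining parameters and in the level $t$.

For use in an induction, we let the root have any number $b_0$ of children with
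$$\sqrt b\le b_0\le b\ln b, \tag{3.1}$$
and we write $b_t=b$ for $t\ge1$.

3.1. LOG-CONCAVITY. A density is *$\kappa$-strongly log-concave* if it equals $e^{-\kappa|x|^2/2}$ times a log-concave function. We use three standard facts; see [20] for a survey.

- **(L1)** Integrating a log-concave function over some of its variables gives a log-concave function [19].
- **(L2)** If $X$ is 1-strongly log-concave and $L$ is a surjective linear map, then $LX$ is $\|L\|^{-2}$-strongly log-concave [5].
- **(L3)** A real $\kappa$-strongly log-concave variable is an increasing $\kappa^{-1/2}$-Lipschitz function of a standard normal variable [6]. Hence its variance is at most $1/\kappa$, and it differs from its mean by more than $r$ with probability at most $2e^{-\kappa r^2/2}$.

LEMMA 3.1. *Let $\pi$ be a positive $\kappa$-strongly log-concave density on $\mathbb R^n$ with mean $y^*$. Let $w$ be positive and log-concave, and let $Y$ have density $\pi w$ and mean $\bar y$. Suppose $\nabla\ln w(Y)$ is square integrable with mean $\tau$. Then*
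$$\kappa|\bar y-y^*|^2\le 2n+\tau\cdot(\bar y-y^*).$$

PROOF. Let $U=-\ln\pi$, and let $Y'$ have density $\pi$ and be independent of $Y$. Strong convexity of $U$, followed by integration by parts against each of the two densities, gives
$$\kappa\,E|Y-Y'|^2\le E[(\nabla U(Y)-\nabla U(Y'))\cdot(Y-Y')]=2n+E[\nabla\ln w(Y)\cdot(Y-y^*)].$$
Concavity of $\ln w$ gives $E[\nabla\ln w(Y)\cdot(Y-\bar y)]\le0$. Also $|\bar y-y^*|^2\le E|Y-Y'|^2$. □

3.2. THE DISTRIBUTION OF THE REWARDS. Let $\alpha_t,\eta_t,\beta_t$ be the variables on the arc from $u_t$ to $u_{t+1}$. Put $X=(\alpha_t,\eta_t)_{t<N}$ and $V_t=(A_t,B_t)=V(u_t)$. Then
$$A_t=\alpha_t+\gamma\beta_{t+1}+\gamma^2\alpha_{t+2}+\cdots,\qquad B_t=\beta_t+\gamma\alpha_{t+1}+\gamma^2\beta_{t+2}+\cdots,$$
where terms of index $N$ or more are zero. These are linear functions of $X$ with norm at most $1/\omega$.

Let $F_t$ be the distribution function of $Z(w)$ for a fixed node $w$ at depth $t+1$. Put $h_t=\Phi^{-1}\circ F_t$.

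THEOREM 3.2. *The vector $X$ has the 1-strongly log-concave density*
$$(2\pi)^{-N}e^{-|x|^2/2}\prod_{t<N}b_t\,F_t(A_t(x))^{b_t-1}. \tag{3.2}$$
*Each $F_t$ is log-concave, and $\omega\le h_t'\le1$.*

PROOF. A fixed path with rewards $x$ is the principal variation exactly when, for each $t$, the other $b_t-1$ children of its node at depth $t$ have $Z\le A_t(x)$. These events involve disjoint subtrees. Summing over paths gives (3.2).

Suppose $F_k$ is log-concave for all $k>t$, and let $w$ be a node at depth $t+1$. By (3.2) applied below $w$, the variable $\alpha(w)$ and the rewards on the principal variation from $w$ are jointly 1-strongly log-concave. By (L2), $Z(w)$ is $\omega^2$-strongly log-concave. Thus $F_t$ is log-concave by (L1), and $h_t'\ge\omega$ by (L3). Downward induction proves these statements for all $t$, and hence the strong log-concavity of (3.2).

Since $\alpha(w)$ is independent of $B(w)$, the function $F_t$ is smooth and $F_t'(z)=E[-\alpha(w);Z(w)\le z]$. Among events of probability $F_t(z)$, this expectation is largest for $\{\alpha(w)\le h_t(z)\}$. So $F_t'\le\varphi\circ h_t$, which says that $h_t'\le1$. □

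In particular, each $Y\in\{A_t,B_t,\alpha_t,\eta_t\}$ satisfies
$$\operatorname{Var}Y\le\omega^{-2},\qquad \Pr[|Y-EY|>r]\le2e^{-\omega^2r^2/2}. \tag{3.3}$$

The node $u_t$ has been selected by the earlier moves, so it is not typical of its level. For a *fixed* node at depth $t$ with $b$ children, let $V_t^*=(A_t^*,B_t^*)$ be its mean value. Let $\alpha_t^*\le\theta$ be the mean of $\alpha$ on its correct move. Put
$$a_t=EA_t,\qquad z_t=h_t^{-1}(\theta).$$
At the fixed node, $h_t(A)$ is the maximum of $b$ independent standard normal variables. Therefore
$$A_t^*=z_t+o(1). \tag{3.4}$$

3.3. THE EFFECT OF SELECTION. Define
$$\lambda_t=E\left[(b_t-1)\frac{F_t'(A_t)}{F_t(A_t)}\right]\ge0,\qquad m_t=\lambda_t+\gamma^2m_{t-2},$$
and let both be zero for negative $t$. The number $\lambda_t$ is the density at zero of the margin by which the correct move wins at $u_t$.

THEOREM 3.3. *The following statements hold.*

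(1) *For $t<N$,*
$$E\alpha_t=m_t+\rho\gamma m_{t-1},\qquad E\eta_t=s\gamma m_{t-1},\qquad E\beta_t=\rho m_t+\gamma m_{t-1}.$$

(2) *For every set $S$ of levels and every $\delta\ge0$,*
$$E\prod_{t\in S}\left(\frac{F_t(A_t-\delta)}{F_t(A_t)}\right)^{b_t-1}\le\exp\Big(-\delta\sum_{t\in S}\lambda_t\Big).$$

(3) *For $1\le t<N$,*
$$c\big(|EV_t-V_t^*|^2+|E\alpha_t-\alpha_t^*|^2\big)\le6+\gamma^2m_{t-2}(a_t-A_t^*)+\gamma m_{t-1}(EB_t-B_t^*).$$

PROOF. (1) The gradient of (3.2) integrates to zero, so $EX=\sum_k\lambda_k\nabla A_k$. Reading off coordinates gives the first two formulas, and these imply the third.

(2) By (3.2) and (L1), the left side is a log-concave function of $\delta$. At $\delta=0$ it has value 1 and derivative $-\sum_S\lambda_t$. Its logarithm lies below the tangent there.

(3) Let $Y=(A_t,B_t,\alpha_t)$, omitting the last coordinate if $t=N-1$, when it equals $A_t$. Let $\pi$ be the density of the corresponding vector at a fixed node. It is $\omega^2/3$-strongly log-concave by (L2).

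For $k<t$, the function $A_k$ depends on the rewards from level $t$ onward only through $V_t$. Integrating (3.2) over the first $t$ arcs therefore shows that $Y$ has density $\pi w$, where $w$ is a log-concave function of $V_t$ alone. The coefficient $\gamma^{t-k}$ in $A_k$ multiplies $A_t$ if $t-k$ is even, and $B_t$ if it is odd. Differentiating under the integral gives
$$E\,\nabla\ln w(V_t)=(\gamma^2m_{t-2},\ \gamma m_{t-1}).$$
The gradient is square integrable because $F_k'/F_k$ grows at most linearly. Lemma 3.1 now applies. □

## 4. *Preliminary Theorems*

Section 5 needs two properties of the principal variation, both uniform in its length. Many of its choices are close (Corollary 4.1.1). None of its nonterminal nodes below the root is typical (Theorem 4.2). Throughout this section $b$ is sufficiently large.

THEOREM 4.1. *For $0\le t<N$, the following hold.*

(1) *For each fixed $\varepsilon>0$, if $a_t\ge z_t+\varepsilon\theta$, then $\lambda_t=o(1)$.*

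(2) *$c\theta\le m_0\le\theta+o(\theta)$, and $m_t\le C\theta$.*

(3) *If $t\ge1$, then $a_t\ge z_t-o(\theta)$.*

(4) *$z_t\ge\theta+\gamma B_{t+1}^*-o(\theta)$, and $z_t\ge c\theta$.*

PROOF. (1) Take $S=\{t\}$ and $\delta=\varepsilon\theta/2$ in Theorem 3.3(2). By (3.3), with probability $1-o(1)$ we have $h_t(A_t-\delta)\ge(1+\omega\varepsilon/4)\theta$. On that event $F_t(A_t-\delta)^{b_t-1}=1-o(1)$. Hence $e^{-\delta\lambda_t}\ge1-o(1)$.

(2) First, $m_0=E\alpha_0\le\sqrt{2\ln b_0}\le\theta+o(\theta)$. Let $\psi=\varphi/\Phi$. This function is decreasing, and $\psi(x)\ge\max(\varphi(x),-x)$. Theorem 3.2 gives
$$\lambda_t\ge\omega(b_t-1)\,E\psi(h_t(A_t)). \tag{4.1}$$
The variable $H=h_0(A_0)$ is the maximum of $b_0$ standard normal variables, and integration by parts gives $(b_0-1)E\psi(H)=EH$. So $m_0\ge\omega EH\ge c\theta$ by (3.1).

Suppose $t\ge1$ and $r_t=z_t-a_t\ge0$. With probability at least $1/2$ we have $A_t\le a_t+2/\omega$. So (4.1) yields
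$$\lambda_t\ge\tfrac12\omega(b-1)\,\psi(\theta-\omega r_t+2/\omega). \tag{4.2}$$

Bounding each reward by the largest on its level gives $|A_t^*|\le\sum_{k\ge0}\gamma^k\sqrt{2\ln(2b^{k+1})}$. Hence $|z_t|\le C\theta$ by (3.4).

Now let $M=\max_k m_k$ be attained at $t$. We may suppose that $M\ge\theta$. Then $\lambda_t\ge(1-\gamma^2)M$, so part (1) gives $a_t\le z_t+\theta\le C\theta$. If $t\le N-2$, Theorem 3.3(1) gives
$$a_t-\gamma^2a_{t+2}=(1+\gamma^2)m_t+\rho\gamma(m_{t-1}+m_{t+1})\ge(1-\gamma)^2M.$$
The same lower bound holds if $t=N-1$, since then $a_t=m_t+\rho\gamma m_{t-1}$.

If $t+2\ge N$, then $a_{t+2}=0$. Otherwise (4.2), together with $\psi(x)\ge-x$ and $\lambda_{t+2}\le M$, gives $r_{t+2}\le C\theta+CM/b$. In either case $-a_{t+2}\le C\theta+CM/b$. Thus $(1-\gamma)^2M\le C\theta+CM/b$, and so $M\le C\theta$.

(3) Fix $\varepsilon\in(0,1)$. If $r_t\ge\varepsilon\theta$, then (4.2) gives $\lambda_t\ge cb\,\varphi((1-\omega\varepsilon/2)\theta)$. This grows like a positive power of $b$, contrary to part (2).

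(4) The mover can choose the arc with the largest $\alpha$. Together with (3.4), this gives the first inequality.

Set $z_N=z_{N+1}=0$. If $t+1<N$, regard a fixed node at depth $t+1$ as a root with $b$ children. In that game $EB_0=\rho m_0+\gamma a_1$, so parts (2) and (3) give
$$B_{t+1}^*\ge-\theta+\gamma z_{t+2}-o(\theta).$$
This also holds when $t+1=N$. Hence $z_t\ge(1-\gamma)\theta+\gamma^2z_{t+2}-o(\theta)$, and downward induction gives $z_t\ge(1-\gamma_0)\theta/2$. □

COROLLARY 4.1.1. *For $1\le T\le N$,*
$$\sum_{t=1}^{T-1}\lambda_t\ge(cT-C)\theta.$$

PROOF. For $1\le t<N$, Theorems 4.1 and 3.3(1) give
$$c\theta\le a_t\le\sum_{t\le k<N}\gamma^{k-t}(m_k+m_{k-1}).$$
Sum over $1\le t<T$. The terms with $k\ge T$ total at most $C\theta$. The others total at most $C\sum_{k<T}m_k\le C\sum_{k<T}\lambda_k$. Finally, $\lambda_0\le C\theta$. □

THEOREM 4.2. *For every $1\le t<N$, either $m_{t-1}\ge c\theta$ or $a_t\ge z_t+c\theta$.*

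PROOF. We argue along sequences of games with $b\to\infty$. Call a sequence of levels $t\ge1$ *ordinary* if $m_{t-1}=o(\theta)$ and $a_t=z_t+o(\theta)$. At an ordinary level, Theorem 3.3(3), Theorem 4.1(2), and (3.4) imply
$$EB_t=B_t^*+o(\theta),\qquad E\alpha_t\le\theta+o(\theta). \tag{4.3}$$

If the theorem fails, Theorem 4.1(3) shows that an ordinary sequence exists. Since $m_0\ge c\theta$, we have $t\ge2$. Parts (3) and (4) of Theorem 4.1 give
$$E\alpha_{t-1}+\gamma EB_t=a_{t-1}\ge\theta+\gamma B_t^*-o(\theta).$$
By (4.3), $E\alpha_{t-1}\ge\theta-o(\theta)$. But $E\alpha_{t-1}=\rho\gamma m_{t-2}+o(\theta)$. Therefore
$$m_{t-2}\ge\theta/\gamma_0-o(\theta).$$
It also follows that $\gamma$ is bounded away from zero, because $m_{t-2}\le C\theta$.

Now $m_{t-2}=\sum_{j\ge0}\gamma^{2j}\lambda_{t-2-2j}$, and every $\lambda$ is at most $C\theta$. Pass to a subsequence along which $\lambda_{t-2-2j}/\theta$ converges for each fixed $j$. Some limit must be positive. Take the least such $j$, and put $k=t-2-2j\ge0$. Then
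$$m_k\ge m_{t-2}-o(\theta),\qquad m_{k-1}\le\gamma^{-2j-2}m_{t-1}=o(\theta).$$
Consequently $E\alpha_k\ge\theta/\gamma_0-o(\theta)$.

If $k=0$, this contradicts Theorem 4.1(2). If $k\ge1$, then $\lambda_k$ has order $\theta$, so parts (1) and (3) of Theorem 4.1 give $a_k=z_k+o(\theta)$. Thus $k$ is ordinary, and (4.3) is contradicted. □

## 5. *The Central Results*

We first treat the two cases in which one player's payoff determines the other's.

THEOREM 5.1. *If $\rho=\pm1$, the expected loss of a depth $d$ search is at most $C\theta\sqrt d\,\gamma^d$. For each $b$, its probability of being correct tends to 1 as $d\to\infty$, uniformly in $N>d$.*

PROOF. Here $B=\rho A$, so $A(v)=\max_w(\alpha(w)+\gamma\rho A(w))$. This recursion is $\gamma$-Lipschitz in the maximum norm. The search therefore computes each $Z(w)$ at the root to within $\Delta=\gamma^d\max|A(v)|$, where the maximum is over depth $d$. Its loss is at most $2\Delta$, and
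$$E\Delta\le\gamma^d\sum_{k\ge0}\gamma^k\sqrt{2\ln(2b^{d+k+1})}\le C\theta\sqrt d\,\gamma^d.$$
Because of their independent terms $\alpha(w)$, some two of the $Z(w)$ lie within $r$ of each other with probability at most $b^2r$. So the probability of error is at most $b^2r+2E\Delta/r$ for every $r>0$. □

From now on $|\rho|<1$. We use the two-copy method of Aldous and Bandyopadhyay [1]. Let $\mathcal F$ be the information available to a $(d,\sigma)$-rule. Form a second game by keeping $\mathcal F$ and, at each node $v$ of depth $d$, resampling the subtree and $\xi(v)$ from their conditional distribution given $e(v)$. Given $\mathcal F$, the two copies are independent and identically distributed. Primes refer to the second copy.

Let $\mathcal A_t$ be the event that the two principal variations share their first $t$ arcs. Put $\mathcal S_t=\mathcal A_t\setminus\mathcal A_{t+1}$ for $t<d$, and $\mathcal S_d=\mathcal A_d$. Let $q_d$ be the supremum of $\Pr[\mathcal A_1]$ over all $N>d$ and all $b_0$ satisfying (3.1).

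We show that the two lines are unlikely to start together and then separate. We then show that they are unlikely to stay together for long.

THEOREM 5.2. *For large $b$ and $1\le t\le d$, we have $\Pr[\mathcal S_t]\le Ce^{-cg^2}$.*

PROOF. We consider the alternatives of Theorem 4.2 in turn.

*Case 1: $m_{t-1}\ge c\theta$.* Then $\mu=E\eta_t=s\gamma m_{t-1}\ge cg$.

Suppose $t<d$. Fix a node $u$ at depth $t$, and condition on everything except the variables $\eta$ on the arcs leaving $u$. This determines the choices of both copies at $u$. Whether the first principal variation reaches $u$ now depends only on the $\eta$ of the first copy's choice. If the choices differ, the $\eta$ of the second copy's choice is an independent standard normal variable. Summing over $u$ gives
$$\Pr[\mathcal S_t,\ \eta_t'>\mu/2]\le\bar\Phi(\mu/2).$$
By (3.3), $\Pr[\eta_t'\le\mu/2]\le2e^{-c\mu^2}$. The bound follows.

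Suppose $t=d$. At each node $v$ of depth $d$ put
$$\zeta(v)=\frac{\sigma\eta-s\xi_B(v)}{\sqrt{\sigma^2+s^2}},$$
where $\eta$ belongs to the correct move at $v$. The evaluation $e(v)$ involves these two variables only through $s\eta+\sigma\xi_B(v)$. So $\zeta(v)$ is standard normal and independent of $e(v)$. It follows that $\zeta'(v)$ is independent of the first copy, and hence that $\zeta'(u_d)$ is standard normal.

On the other hand, $\zeta'(u_d')$ has mean $\sigma\mu/\sqrt{\sigma^2+s^2}\ge cg$. By (3.3), it has sub-Gaussian tails about this mean. The two variables are equal on $\mathcal S_d$. Comparing each with half this mean gives the bound.

*Case 2: $a_t\ge z_t+c\theta$.* With this $c$, put $z=z_t+c\theta/2$. By (3.3), both $A_t$ and $A_t'$ exceed $z$, except with probability $Ce^{-c\theta^2}$.

Suppose $t<d$. If $\mathcal S_t$ occurs and $A_t'>z$, some child of $u_t$ other than $u_{t+1}$ has $Z'>z$. Given the first principal variation and its rewards, each of these children is conditioned only on $Z\le A_t$. That event has probability at least $1/2$ when $A_t>z$. So the probability in question is at most $2b\bar F_t(z)\le2e^{-c\theta^2}$, where we used $h_t'\ge\omega$.

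Suppose $t=d$, and write $e=e(u_d)$. Given the first copy, $V'(u_d)$ has density proportional to $\pi(y)\exp(-|e-y|^2/2\sigma^2)$. Here $\pi$ is the $\omega^2/2$-strongly log-concave density of the value of a fixed node at depth $d$. Let $\hat V$ be the conditional mean. Lemma 3.1, with $\tau=(e-\hat V)/\sigma^2$, gives $|\hat V-V_d^*|\le C(1+|e-\hat V|)$. Hence
$$|e-V_d^*|\le C(1+|e-\hat V|).$$

Outside events of probability $Ce^{-c\theta^2}$, the following statements hold. First, $|e-V_d^*|\ge c\theta$, by (3.4) and the inequality $A_d>z$. Therefore $|e-\hat V|\ge c\theta$. By (L2) and (L3) for the conditional density, $|e-V'(u_d)|\ge c\theta$.

But on $\mathcal S_d$ we have $e-V'(u_d)=\sigma\xi'(u_d')$, and $\xi'(u_d')$ is a standard normal pair. So $\Pr[\mathcal S_d]\le Ce^{-c\theta^2}$. Since $g\le\theta$, this completes Case 2. □

The next theorem uses a consequence of the definition of $q_j$. Consider a node $j\ge1$ levels above the horizon. Let $(Z,Z')$ belong to one of its children, and let $F$ be their common distribution function. For large $b$,
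$$\Pr[Z>z,\ Z'>z]\le10\,q_j\bar F(z)\qquad\text{whenever}\quad\frac2{b\ln b}\le\bar F(z)\le\frac1{\sqrt b}. \tag{5.1}$$
To see this, make the node a root with $b_0=\lceil1/\bar F(z)\rceil$ children, which (3.1) permits. The copies agree if one child exceeds $z$ in both and no other child exceeds it in either. Hence
$$q_j\ge b_0\Pr[Z>z,\ Z'>z]\,(1-2\bar F(z))^{b_0-1},$$
and the last factor is at least $1/10$.

THEOREM 5.3. *Let $b$ be large, and suppose $q_j\le1/40$ for $1\le j<d$. Then for $1\le T\le d$,*
$$\Pr[\mathcal A_T]\le Ce^{-cT}+CTe^{-c\theta^2}.$$

PROOF. Let $G_t$ be the joint distribution function of $(Z(w),Z'(w))$ for $w$ at depth $t+1$. Fix a path of length $T$. Define $A_t$ and $A_t'$ along it from its rewards and the two values of its last node. Write $E_0$ for expectation under their unconditioned distribution. As in Theorem 3.2,
$$\Pr[\mathcal A_T]=E_0\prod_{t<T}b_t\,G_t(A_t,A_t')^{b_t-1}. \tag{5.2}$$

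First discard the part of (5.2) where $\bar F_t(A_t)$ or $\bar F_t(A_t')$ exceeds $b^{-1/2}$ for some $1\le t<T$. The inequality $\bar F_t(A_t)>b^{-1/2}$ implies $h_t(A_t)<\theta/\sqrt2$. Since $h_t'\le1$, Theorem 4.1(3) then gives $A_t<a_t-\theta/4$. By (3.3), the discarded part is at most $CTe^{-c\theta^2}$.

On the remainder, fix $t\ge1$ and put $p=\bar F_t(A_t)$ and $p'=\bar F_t(A_t')$. Apply (5.1) at $z=\min(A_t,A_t')$, or use the trivial bound $\bar F_t(z)$ if $\bar F_t(z)<2/(b\ln b)$. This gives
$$1-G_t(A_t,A_t')\ge\tfrac34(p+p')-\frac2{b\ln b}. \tag{5.3}$$

Put $\delta=1/(10\theta)$. Shifting the normal variable $\alpha$ in $Z=\alpha+\gamma B$ gives, for every $z$,
$$\bar F_t(z-\delta)=E[e^{\delta\alpha-\delta^2/2};\,Z>z]\le e^{1/5}\bar F_t(z)+\bar\Phi(2\theta-\delta)\le\tfrac54\bar F_t(z)+b^{-3}.$$
Since $p\le b^{-1/2}$, it follows that
$$F_t(A_t-\delta)^{b-1}\ge\exp\big(-\tfrac32(b-1)p-o(1)\big),$$
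and likewise for $p'$. Combining this with (5.3), we get
$$G_t(A_t,A_t')^{b-1}\le e^{o(1)}\big[F_t(A_t-\delta)\,F_t(A_t'-\delta)\big]^{(b-1)/2}.$$
At the root we use only $G_0(A_0,A_0')\le[F_0(A_0)F_0(A_0')]^{1/2}$.

By the Cauchy–Schwarz inequality and the symmetry of the copies, the remaining part of (5.2) is at most
$$e^{o(1)T}\,E_0\Big[b_0F_0(A_0)^{b_0-1}\prod_{t=1}^{T-1}b\,F_t(A_t-\delta)^{b-1}\Big].$$
This expectation is the left side of Theorem 3.3(2) for $S=\{1,\dots,T-1\}$. By Corollary 4.1.1, it is at most $\exp(-(cT-C)/10)$. For large $b$ this absorbs the factor $e^{o(1)T}$. □

THEOREM 5.4. *Let $\gamma_0<1$ and $\sigma>0$. There are constants $c,C>0$ such that for all $b\ge2$, $0<\gamma\le\gamma_0$, $|\rho|<1$, and $1\le d<N$, every $(d,\sigma)$-rule satisfies*
$$\Pr\Big[\text{loss}\le c\,\gamma^2(1-\rho^2)\sqrt{\ln b}\,\Big]\le C\,b^{-c\gamma^2(1-\rho^2)}.$$
*In particular, the right side bounds the probability that the rule is correct.*

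PROOF. By enlarging $C$, we may assume that $g$ exceeds any given constant. Then $b$ is also large, since $\theta\ge g$.

Put $T=\lceil g^2\rceil$, and suppose $q_j\le1/40$ for all $1\le j<d$. If $T\le d$, then $\mathcal A_1=\mathcal S_1\cup\dots\cup\mathcal S_{T-1}\cup\mathcal A_T$. Otherwise $\mathcal A_1=\mathcal S_1\cup\dots\cup\mathcal S_d$. In both cases Theorems 5.2 and 5.3 give
$$q_d\le CTe^{-cg^2}+Ce^{-cT}\le C_1e^{-c_1g^2}, \tag{5.4}$$
with constants independent of $d$. For large $g$ this is at most $1/40$. The hypothesis is empty when $d=1$, so (5.4) holds for every $d$ by induction.

Now take $b_0=b$, and let $J$ be the child chosen by the rule. Include any randomization in $\mathcal F$. Put $\Lambda=e^{c_2g^2}$, where $c_2=\min(c_1/2,1/8)$. Choose $z<z'$ with
$$b\bar F_0(z)=\Lambda,\qquad b\bar F_0(z')=\sqrt\Lambda.$$
Since $1\le\Lambda\le b^{1/4}$, inequality (5.1) applies at $z$. Conditional independence of the copies gives
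$$\Pr[Z(J)>z]^2\le E\sum_w\Pr[Z(w)>z\mid\mathcal F]^2=b\Pr[Z>z,\ Z'>z]\le10q_d\Lambda\le Ce^{-c_1g^2/2}.$$
Also $\Pr[A_0\le z']\le e^{-\sqrt\Lambda}\le\Lambda^{-1/2}$.

Outside these two events, the loss exceeds $z'-z$. On $[z,z']$ we have $h_0\le\theta$ and $h_0'\le1$, so $F_0'/\bar F_0\le\theta+1$. Therefore
$$z'-z\ge\frac{\ln\sqrt\Lambda}{\theta+1}\ge\frac{cg^2}\theta.$$
Substituting (2.2) completes the proof. □

COROLLARY 5.4.1. *Fix $\gamma\in(0,1)$, $\rho\in(-1,1)$, $\sigma>0$, and $\varepsilon>0$. For all but finitely many $b$, every $(d,\sigma)$-rule is correct with probability less than $\varepsilon$, for all $1\le d<N$.*

For these fixed parameters the loss has order at least $\sqrt{\ln b}$. By Section 4, this is also the order of the first player's equilibrium payoff. So the rule gives up a fixed fraction of the value of the game.

## 6. *The Onset of Pathology*

Theorem 5.4 concerns large $g$. In this section $g>0$ and $\rho\in(-1,1)$ are fixed, $b\to\infty$, and $\gamma=g/(s\theta)$. In this limit the effect of each added level of search can be found exactly.

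6.1. ONE LEVEL OF SEARCH. The following limit is the formula for concurrent extremes of Dombry, Ribatet, and Stoev [9]. We prove it in the form needed here. A tilde denotes an independent copy, and $\tilde E$ averages over that copy alone.

LEMMA 6.1. *For each $b$, let $(R_i,R_i')$, $1\le i\le b$, be independent and identically distributed pairs. Suppose they converge in distribution to $(R,R')$ and that each of their exponential moments is bounded in $b$. Let the $\alpha_i$ be further independent standard normal variables. Then the probability that the same index maximizes $\theta\alpha_i+R_i$ and $\theta\alpha_i+R_i'$ tends to*
$$E\Big[1\Big/\tilde E\max\big(e^{\tilde R-R},e^{\tilde R'-R'}\big)\Big].$$

PROOF. Define $x_b$ by $b\bar\Phi(x_b)=1$, and put $\Delta=\max(\tilde R_1-R_1,\tilde R_1'-R_1')$. The probability equals
$$E\int\frac b\theta\,\varphi\Big(x_b+\frac y\theta\Big)\Big[1-\tilde E\,\bar\Phi\Big(x_b+\frac{y-\Delta}\theta\Big)\Big]^{b-1}dy.$$
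Both $(b/\theta)\varphi(x_b+y/\theta)$ and $b\bar\Phi(x_b+y/\theta)$ tend to $e^{-y}$ locally uniformly, and the latter is at most $e^{2|y|}$.

Couple the pairs so that they converge almost surely. By the moment assumption, the integrand tends to $e^{-y}\exp(-e^{-y}H)$, where $H$ is the denominator in the statement. This limit has integral $1/H$.

Replacing $\Delta$ by $\tilde R_1-R_1$ gives a larger integrand. Its expected integral is 1 for every $b$, and the same is true of its limit. The generalized dominated convergence theorem finishes the proof. □

6.2. DECISION QUALITY AT EVERY DEPTH. Let $Y$ and $Y'$ be independent copies of $e^{g\eta-g^2/2}$, where $\eta$ is standard normal. Put
$$\nu=2\Phi(g/\sqrt2)-1,\qquad L=\min(Y,Y'),\qquad K=L\,\tilde E\max(\tilde Y/Y,\tilde Y'/Y')-1.$$
Since $E[Y;Y>Y']=\Phi(g/\sqrt2)$, we have $E\max(Y,Y')=1+\nu$ and $EL=1-\nu$. It follows that $0\le K\le\nu<1$. Define
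$$\Psi(p)=p\left(\frac{1+\nu}{1+p\nu}-E\frac L{1+pK}\right),\qquad p_1=1-E\frac Y{\tilde E\max(Y,\tilde Y)},\qquad p_{d+1}=\Psi(p_d).$$
Let $D(b,N,d)$ be the probability that a depth $d$ search is correct, and put
$$g_c=\sqrt2\,\Phi^{-1}(3/4)=0.9538\ldots.$$

THEOREM 6.2. *With $g$ and $\rho$ fixed as above,*
$$\sup_{1\le d<N}|D(b,N,d)-(1-p_d)|\to0\qquad\text{as }b\to\infty,$$
*where the supremum is over both $d$ and $N$. Moreover:*

(1) *If $g\le g_c$, then $p_d$ decreases to 0.*

(2) *If $g>g_c$, then $p_d$ tends to the unique fixed point $p^*$ of $\Psi$ in $(0,1)$. No rule using only the rewards in the first $d<N$ levels is correct with probability above $\sqrt{1-p^*}+o(1)$.*

(3) *If $g^2>8\ln4$, then $p_1<p_2<p_3<\cdots$, and*
$$1-p^*\le4\bar\Phi(g/\sqrt2)<\bar\Phi(g/2)\le1-p_1.$$

PROOF. We begin with the map $\Psi$. On $[0,1]$,
$$\Psi'(p)=\frac{1+\nu}{(1+p\nu)^2}-E\frac L{(1+pK)^2}\ge\frac1{1+\nu}-(1-\nu)>0.$$
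Since $x/(1+px)^2$ increases for $x\in[0,1]$,
$$\Big(\frac{\Psi(p)}p\Big)'=-\frac{(1+\nu)\nu}{(1+p\nu)^2}+E\frac{LK}{(1+pK)^2}\le-\frac{2\nu^2}{(1+p\nu)^2}<0.$$
Also $\Psi'(0)=2\nu$ and $\Psi(1)<1$. So every orbit in $(0,1]$ converges monotonically to the same limit $p^*$. This limit is 0 if $2\nu\le1$, that is, if $g\le g_c$. Otherwise it is the unique fixed point in $(0,1)$.

Next consider a child $w$ of the root. We have $\theta Z(w)=\theta\alpha(w)+(g/s)B(w)$. In terms of the principal variation starting at $w$,
$$B(w)=s\eta_0+\rho A_0+\gamma(A_1-\rho B_1).$$
The variance of $A_0$ tends to zero, because $A_0$ is a uniformly Lipschitz function of the maximum of $b$ normal variables. The variance of the last term tends to zero by (3.3), because $\gamma\to0$. Hence
$$(g/s)(B(w)-EB(w))-g\eta_0\to0$$
in probability, uniformly in the height of the subtree. The exponential moments are bounded by (3.3). If $d\ge2$, the same holds for the value computed by the search, which is the exact value of a shorter game.

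Neither computation uses the variables $\eta$ on the arcs leaving $w$ when choosing at $w$. So the two variables $\eta_0$ are the same standard normal variable if the choices at $w$ agree. They are independent standard normal variables if the choices differ.

Take any sequence along which the probability that these choices differ tends to $p$. In Lemma 6.1, the pair $(e^R,e^{R'})$ is then proportional to $(Y,Y)$ with probability $1-p$, and to $(Y,Y')$ with probability $p$. The denominator in that lemma is $(1+p\nu)/Y$ in the first case and $(1+pK)/L$ in the second. So the probability of agreement at the root tends to
$$\frac{1-p}{1+p\nu}+p\,E\frac L{1+pK}=1-\Psi(p).$$

Write $P=1-D$. By compactness,
$$P(b,N,d)=\Psi(P(b,N-1,d-1))+o(1)$$
uniformly for $2\le d<N$. For $d=1$, Lemma 6.1 with $R'=0$ gives $P(b,N,1)=p_1+o(1)$ uniformly in $N$. Thus $P\to p_d$ for each fixed $d$.

For small $\varepsilon>0$, the map $\Psi$ sends $[p^*-\varepsilon,p^*+\varepsilon]\cap[0,1]$ into its interior relative to $[0,1]$. The orbit $(p_d)$ enters that interior after finitely many steps. For large $b$ the perturbed recursion also enters this interval and never leaves it. This proves uniformity in $d$, and part (1) follows.

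For the bound in part (2), take two copies of the game that share the first $d$ levels and are otherwise independent. The same argument shows that their first moves differ with probability $\Psi^d(1)+o(1)\ge p^*-o(1)$. As in the proof of Theorem 5.4, the square of any rule's probability of being correct is at most the probability that the copies agree.

For part (3), the fixed-point equation gives $1\ge(1+\nu)/(1+p^*\nu)-(1-\nu)$. Since $\nu>1/2$, this implies
$$1-p^*\le\frac{(1-\nu)(1+\nu)}{\nu(2-\nu)}\le2(1-\nu)=4\bar\Phi(g/\sqrt2).$$
On the other hand,
$$1-p_1\ge E\frac Y{1+Y}\ge\tfrac12E\min(1,Y)=\bar\Phi(g/2).$$
The function $e^{x^2/2}\bar\Phi(x)$ is decreasing, so $\bar\Phi(g/\sqrt2)\le e^{-g^2/8}\bar\Phi(g/2)$. Hence $p_1<p^*$ when $g^2>8\ln4$, and the orbit increases strictly. □

COROLLARY 6.2.1. *Fix $\rho\in(-1,1)$, $g^2>8\ln4$, and $d_0\ge1$, and let $\gamma=g/(s\theta)$. For all but finitely many $b$,*
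$$D(b,N,1)>D(b,N,2)>\dots>D(b,N,d_0)>D(b,N,d)\qquad\text{whenever }d_0<d<N.$$

For $g=4$, part (3) gives $1-p_1>0.022$ and $1-p^*<0.0095$. This is the example in Section 1.

## 7. *Discussion and Conclusions*

7.1. SUMMARY OF RESULTS. In discounted incremental games with normal rewards, deep search is reliable for every branching factor if and only if the payoffs are exactly opposed or exactly aligned. For every other correlation, and for large $b$, all $(d,\sigma)$-rules fail at all depths short of the end. In the limit of Section 6, failure begins at $\gamma\sqrt{(1-\rho^2)\ln b}=\Phi^{-1}(3/4)$.

7.2. THE HORIZON EFFECT. A search of depth $N$ is always correct. A search of depth $N-1$ misses only rewards of weight $\gamma^{N-1}$, yet Theorem 5.4 applies to it. When $g$ is large, adding one level to the game therefore usually changes the correct first move, however long the game already is.

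7.3. OVERCOMING PATHOLOGY. The remedies proposed in [15, Sect. 7.3] are a shallow search with an accurate evaluation function, and a backup rule other than minimax. For any fixed $\sigma>0$, Theorem 5.4 covers both.

One can instead change the goal. Our loss is measured against exact equilibrium play in the rest of the game. With bounded discounted rewards, the solution of a long truncation is an approximate equilibrium if both players adopt it [10]. There is no conflict between the two statements: ours says that such a solution does not predict players who see further. A player can also aim for the payoff that can be guaranteed against a hostile opponent. That is a zero-sum problem, to which the argument of Theorem 5.1 applies.

7.4. THE CAUSE OF PATHOLOGY. In [15], the evaluations of all moves drift to a common value, and the choice is made among ties. Here there are no ties, and the error is carried by reversed decisions. The slope $\Psi'(0)=2\nu$ has a direct meaning. A reversal at a child can reverse its parent in two ways, by demoting the best move or by promoting another, and each way contributes $\nu$. Reversals multiply when $2\nu>1$. This criterion is analogous to that of Derrida and Pomeau [7] for random Boolean networks.

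7.5. CONCLUSION. The results have several limits. The proofs use normal rewards, two players, and a discount factor bounded away from 1. Evaluations are supplied only at the horizon. The constants in Theorem 5.4 are not explicit, so nothing is asserted for any particular small $b$. Strict deterioration with each added level is proved only in the limit of Section 6.

Within these limits, similar values at nearby positions, real-valued evaluations, and exponentially vanishing evaluation errors are together insufficient to make lookahead reliable. An explanation of why deeper search works must also use the relation between the players' interests.

## *Glossary*

| Symbol | Meaning |
|---|---|
| $\alpha,\beta,\eta$ | mover's reward, opponent's reward, and the normal variable in $\beta$ independent of $\alpha$ (Section 2.1) |
| $V=(A,B)$ | values of a node to the mover and the opponent (Section 2.1) |
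| $Z$ | value of a move to the mover (eq. (2.1)) |
| $s,\theta,g$ | $\sqrt{1-\rho^2}$, $\sqrt{2\ln b}$, and $\gamma s\theta$ (Section 2) |
| $u_t,a_t$ | node at depth $t$ on the principal variation, and its mean value to the mover (Section 3) |
| $F_t,h_t,z_t$ | distribution function of $Z$, $\Phi^{-1}\circ F_t$, and $h_t^{-1}(\theta)$ (Section 3.2) |
| $V_t^*$ | mean value of a fixed node at depth $t$ (Section 3.2) |
| $\lambda_t,m_t$ | density at zero of the winning margin at $u_t$, and its discounted sum over the same player's turns (Section 3.3) |
| $q_d$ | supremum of the probability that the two copies share their first move (Section 5) |
| $p_d,\Psi$ | limiting error probability at depth $d$, and its recursion (Section 6.2) |
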